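# The Limiting Direction of Persistent Cross Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent cross entropy (PCE) is an asymmetric comparison of persistence diagrams, and its asymmetry has been used to decide which of two dynamical systems drives the other. We determine what this decision converges to as the time series grow. Suppose the driver and the response are reconstructed as nondegenerate manifolds of dimensions $a<d$, and the driver has a loop. If $1/a+2/d>1$, PCE finds the true direction with probability tending to one. If $1/a+2/d<1$ and the response is mixing, the driver drops out of the leading term, and the direction is decided by an explicit measure of how uneven the density of the response is. The threshold is sharp: for chaotic responses with $1/a+2/d\le1$, every observation function is uniformly close to one for which PCE is wrong with probability tending to one. The results apply to consecutive points of a single deterministic orbit. We also give a data-driven similarity scale that recovers the true direction for all $a<d$.

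## 1. Introduction

A persistence diagram lists the scales at which the holes of a point cloud form and fill in. For a time series, the point cloud is usually made of delay vectors, which reconstruct the attractor of the observed system (Takens, 1981). When one system drives another, the reconstruction of the response carries the degrees of freedom of both. This has led to causal tests based on dimension (Benkő et al., 2018) and on distances to the diagram of a joint reconstruction (Bando et al., 2022).

Yeom and Jung (2026) introduced persistent cross entropy, which needs no joint reconstruction. Its entropy excess $\Delta H_X^Y$ is the cost of explaining the diagram $D_X$ by $D_Y$, and the direction $X\to Y$ is reported when $\Delta H_Y^X>\Delta H_X^Y$. They proved stability in the $1$-Wasserstein distance. Their rule oriented every one-way case of a spring–mass benchmark, but gave mixed results on chaotic systems. We ask whether the reported direction settles down as more data are recorded, and what determines its limit.

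Stability does not answer this question, because diagrams of growing samples need not converge in the $1$-Wasserstein distance. For independent samples, the short bars obey laws of large numbers (Hiraoka et al., 2018; Goel et al., 2019). In dimension two or more, they dominate summaries weighted linearly by persistence (Divol and Polonik, 2019; Arnal et al., 2024). Two obstacles remain. First, when both attractors have dimension at least two, this dominant term is the same in both directions of PCE and cancels. Second, an orbit is not an independent sample, and the limit theorems of Krebs (2021) for dependent data require conditional densities, which deterministic systems lack.

We compute the terms that survive the cancellation. For mixing systems of dimensions $2\le a<d$,

$$
\log\frac{\Delta H_Y^X}{\Delta H_X^Y}=(c_X+o(1))\,n^{-1+1/a}+(c_Y+o(1))\,n^{-2/d}.
$$

The constant $c_X\ge0$ comes from the loops of the driver. The constant $c_Y$ comes from the short bars of the response and can have either sign. The two terms balance at $1/a+2/d=1$. To obtain the expansion for time series, we extend the required laws of large numbers to orbits of Anosov maps. To our knowledge, these are the first consistency and inconsistency theorems for the direction of PCE.

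Section 2 fixes the setting, and Section 3 describes the diagram of a long time series. Section 4 states the expansion, the reversal theorem, and the consistent choice of scales. Section 5 treats two examples. All proofs are in Appendix A.

## 2. Background and Setup

### 2.1 Persistent Cross Entropy and Its Direction

For a compact set $X\subset\mathbb R^E$, let $D_X$ be its degree-one Čech diagram over $\mathbb F_2$, parametrized by radius. For finite $X$, this is also the alpha-complex diagram. We write its points as $u=(b_u,\ell_u)$, with birth $b_u$ and persistence $\ell_u$, and set

$$
T_X=\sum_{u\in D_X}\ell_u,\qquad p_X(u)=\frac{\ell_u}{T_X}.
$$

Fix scales $\sigma_b,\sigma_\ell>0$. On the diagram plane we use the norm $|u|^2=b_u^2/\sigma_b^2+\ell_u^2/\sigma_\ell^2$ and its inner product. The Euclidean norm of $\mathbb R^E$ is $\|\cdot\|$.

We take the similarity $\kappa(u,v)=e^{-|u-v|^2/2}$ and the weight $g(t)=t/(1+t)$ used by Yeom and Jung. Put

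$$
\alpha_u(D)=\sum_{v\in D}\kappa(u,v)g(\ell_v),\qquad \delta(u)=\alpha_u(D_Y)-\alpha_u(D_X).
$$

For a response scale $\tau>0$, their entropy excess and unexplained mass are

$$
\Delta H_X^Y=\frac{\mathbb E_{p_X}[\delta^2]}{2\tau^2},\qquad p_X^Y(\partial)=\mathbb E_{p_X}\big[1-e^{-\delta^2/2\tau^2}\big].
$$

The reverse quantities use $p_Y$ in place of $p_X$.

**Definition 1.** The **directional score** is $S=\log(\Delta H_Y^X/\Delta H_X^Y)$. PCE **reports** $X\to Y$ if $S>0$ and $Y\to X$ if $S<0$.

The score does not depend on $\tau$.

### 2.2 Manifolds and Records

All manifolds are smooth, compact, connected, and without boundary.

**Definition 2.** A submanifold $M\subset\mathbb R^E$ is **nondegenerate** if every critical point of $F(x,y)=\frac12\|x-y\|^2$ on $M\times M$ with $x\ne y$ is nondegenerate.

Lemma 3 shows that generic delay reconstructions of Anosov maps have this property. It plays the role of the genericity assumption of Arnal et al. (2024).

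**Definition 3.** A **record of dimension $m$** is a sequence of sets $X_n=\{x_1,\dots,x_n\}$ on a nondegenerate $m$-manifold $M$, of one of three kinds.

1. **Independent:** the $x_i$ are independent with a common continuous positive density $f$.
2. **Chaotic:** $x_i=\varphi^i(x_0)$, where $\varphi$ is a smooth Anosov diffeomorphism of $M$ preserving a smooth positive density $f$, and $x_0$ is drawn from $f$.
3. **Evenly spread:** the points are deterministic, and their minimum distance and their Hausdorff distance to $M$ are both $n^{-1/m+o(1)}$.

Records of the first two kinds are called **mixing**.

The third kind covers quasi-periodic motion. Orbits of almost every rotation of a torus have the required spacing, by the Borel–Cantelli lemma and the transference theorem (Cassels, 1957, Chapter V).

All limits and order symbols are understood in probability as $n\to\infty$. For example, $Z\le n^{c+o(1)}$ means that $\mathbb P(Z\le n^{c+\varepsilon})\to1$ for every $\varepsilon>0$. We omit $n$ from $D_X$, $T_X$, and $p_X$.

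## 3. Diagrams of Long Records

Let $\rho=\rho_X$ be the Hausdorff distance from $X_n$ to $M$. Call a point of $D_X$ **fine** if it dies by time $2\rho$, and **coarse** otherwise. Write $D_X^0$ and $D_X^1$ for these two parts.

For $m\ge2$, take the diagram of $n$ uniform points in $[0,1]^m$, dilate it by $n^{1/m}$, and give each point mass $1/n$. These measures converge to a nonzero measure $\nu_m$ (Divol and Polonik, 2019, Theorem 4.4). Let $t_m=\int\ell\,d\nu_m$, and let $U_m$ be a random point with law $\ell\,d\nu_m/t_m$. For a density $f$ on an $m$-manifold, define

$$
I_j(f)=\int f^{1-j/m}\,d\mathrm{vol}.
$$

**Proposition 1.** *Every record of dimension $m$ has the following properties.*

*(i) We have $\rho\le n^{-1/m+o(1)}$, and $D_M$ is finite. With probability tending to one, the coarse points lie in a fixed compact set not containing the origin. For every continuous $\phi$,*

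$$
\sum_{u\in D_X^1}\ell_u\phi(u)\longrightarrow\sum_{u\in D_M}\ell_u\phi(u).
$$

*(ii) We have $T_X=n^{1-1/m+o(1)}$. If $m=1$, then $D_X^0$ is empty with probability tending to one.*

*(iii) If the record is mixing, $m\ge2$, and $\phi$ is a homogeneous polynomial of degree $j\le2$, then*

$$
n^{(j+1)/m-1}\sum_{u\in D_X^0}\ell_u\phi(u)\longrightarrow t_m\,I_{j+1}(f)\,\mathbb E\phi(U_m).
$$

For independent records, this is a small extension of the results of Arnal et al. (2024). The other two kinds need separate arguments. The proof occupies Appendices A.2 and A.3.

## 4. The Limiting Direction

In this section, $X_n\subset M$ and $Y_n\subset N$ are records of dimensions $a<d$, and $S_n$ is their score. Their joint law is arbitrary. In a one-way coupled system, $X$ is the driver and $Y$ is the response, so $S_n>0$ is the correct answer.

### 4.1 Expansion of the Score

The driver enters through

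$$
A(M)=\sum_{u\in D_M}\ell_u\big(1-e^{-|u|^2}\big).
$$

This is positive whenever $D_M\ne\emptyset$, and hence for every curve and every surface other than the sphere.

A mixing response with density $f$ enters through

$$
B(f)=2\frac{I_2^2}{I_1^2}|\mathbb EU_d|^2-\frac{I_3}{I_1}\mathbb E|U_d|^2,\qquad I_j=I_j(f).
$$

The sign of $B(f)$ is that of $\Lambda_d-R(f)$, where

$$
\Lambda_d=\frac{2|\mathbb EU_d|^2}{\mathbb E|U_d|^2},\qquad R(f)=\frac{I_1I_3}{I_2^2}.
$$

By the Cauchy–Schwarz inequality, $R(f)\ge1$, with equality only for the uniform density.

**Theorem 1.** *The score behaves as follows.*

*(i) If $a=1$, then $S_n\to-\log\big(1-A(M)/T_M\big)>0$.*

*(ii) If $a\ge2$, then $S_n\to0$, and*

$$
S_n=\frac{A(M)+o(1)}{T_X}+V_n,\qquad |V_n|\le n^{-2/d+o(1)}.
$$

*If $Y_n$ is mixing with density $f_Y$, then $n^{2/d}V_n\to B(f_Y)$.*

*(iii) Suppose $\tau/T_Y$ tends to a positive constant. Then $p_Y^X(\partial)-p_X^Y(\partial)$ has a positive limit if $a=1$. If $a\ge2$, it satisfies (ii) with $A(M)$ and $B(f_Y)$ multiplied by positive constants.*

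Appendix A.4 contains the proof. Inserting the size of $T_X$ from Proposition 1 gives three regimes.

**Corollary 1.**

*(i) If $1/a+2/d>1$, that is, $a=1$ or $(a,d)=(2,3)$, and if $D_M\ne\emptyset$, then $\mathbb P(S_n>0)\to1$.*

*(ii) If $1/a+2/d=1$, that is, $(a,d)=(2,4)$, and both records are mixing, then*

$$
n^{1/2}S_n\longrightarrow\frac{A(M)}{t_2I_1(f_X)}+B(f_Y).
$$

*(iii) If $1/a+2/d<1$ and $Y_n$ is mixing, then $n^{2/d}S_n\to B(f_Y)$. With probability tending to one, PCE reports $X\to Y$ if $R(f_Y)<\Lambda_d$ and $Y\to X$ if $R(f_Y)>\Lambda_d$.*

In the last regime, the limit involves neither the driver nor the topology of the response. The next result shows that both signs occur.

**Proposition 2.** *We have $\Lambda_d\le2$ for every $d$, and $\Lambda_d\to2$ as $d\to\infty$.*

Thus, in regime (iii), a density with $R(f_Y)>2$ gives the wrong direction for every fixed choice of $\sigma_b,\sigma_\ell$. The uniform density gives the correct direction once $d$ is large. The proposition is proved in Appendix A.5.

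### 4.2 Reversal by the Observation Function

The density of a delay reconstruction cannot be chosen freely, since all coordinates come from one scalar function. That function nevertheless suffices to reverse the direction.

Let $\varphi$ be a smooth Anosov diffeomorphism of a $d$-manifold $\Omega$, preserving a probability $\mu$ with smooth positive density. An observation function $h:\Omega\to\mathbb R$ defines

$$
\Phi_h=(h,h\circ\varphi,\dots,h\circ\varphi^{E-1}),\qquad Y_n=\{\Phi_h(\varphi^iy_0)\}_{i=1}^n,\qquad y_0\sim\mu.
$$

Assume that $E\ge2d+1$ and that $D\varphi^p$ has distinct eigenvalues at each point of period $p\le2d$. By Takens' theorem, $\Phi_h$ is then an embedding for a $C^1$-open and dense set of smooth $h$ (Takens, 1981; Huke, 2006).

**Theorem 2.** *Suppose $1/a+2/d\le1$, and let $X_n$ be any mixing record of dimension $a<d$. For every continuous $h_0$ and every $\varepsilon>0$, there is a nonempty $C^2$-open set of smooth functions $h$ such that:*

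*(i) $\sup|h-h_0|<\varepsilon$;*

*(ii) $\Phi_h$ embeds $\Omega$ as a nondegenerate manifold;*

*(iii) $n^{2/d}S_n$ tends to a negative constant.*

For these $h$, the reconstruction is faithful and noise-free, yet PCE reports $Y\to X$ with probability tending to one. The range in Corollary 1(i) therefore cannot be enlarged. See Appendix A.6 for the proof.

Yeom and Jung divide each diagram by its largest persistence in their causal experiment. If $D_M$ and $D_N$ are nonempty, these divisors tend to positive constants by bottleneck stability. The conclusions of Proposition 1, and hence Theorem 1, then hold for the correspondingly rescaled manifolds. Theorem 2 also survives when $H_1(\Omega)\ne0$: its proof sends $B$ to $-\infty$ by uniformly small perturbations, which barely change the divisor.

### 4.3 A Consistent Choice of Scales

At fixed scales, the similarity cannot separate the fine points of the two diagrams. We therefore choose a scale between the two sampling resolutions. El Bouchattaoui (2026) uses an intermediate scale in a similar way, for a degree-zero statistic in additive-noise models.

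**Theorem 3.** *Multiply $\sigma_b$ and $\sigma_\ell$ by*

$$
s_n=\frac1n\max(T_X,T_Y)^{3/4}\min(T_X,T_Y)^{1/4}.
$$

*Then, for all records of dimensions $a<d$,*

$$
S_n\ge\Big(\frac1{2a}-\frac1{2d}-o(1)\Big)\log n.
$$

The rule treats the two records symmetrically and does not use their dimensions. It is proved in Appendix A.7. Since the conclusion also holds for uncoupled systems, the rule orients a known one-way coupling but does not detect one.

## 5. Examples

### 5.1 Spring–mass systems

In the one-way benchmark $\ddot x=-x$, $\ddot y=-0.7y+\beta x$, the driver moves on an ellipse and the response has two frequencies. The dimension pair is $(1,2)$, which is in the only range where the score stays away from zero. After normalization, the diagram of an ellipse is the single point $(0,1)$. For any pair of records with an elliptical driver and $D_N\ne\emptyset$, Theorem 1(i) gives $S_n\to1/\sigma_\ell^2$. This agrees in sign with the experiments of Yeom and Jung. We have not checked Definitions 2 and 3 for their particular parameter values.

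### 5.2 Coupled cat maps

On $\mathbb T^2\times\mathbb T^2$, consider

$$
x_{t+1}=\mathsf Cx_t,\qquad y_{t+1}=\mathsf C^2y_t+x_t,\qquad \mathsf C=\begin{pmatrix}2&1\\1&1\end{pmatrix}.
$$

Here $x$ drives $y$ without feedback. The joint map is a toral automorphism with eigenvalues $\lambda^{\pm1},\lambda^{\pm2}$, where $\lambda=(3+\sqrt5)/2$, so Section 4.2 applies with $E=9$. The pair $(y_t,y_{t+1})$ gives coordinates on $\mathbb T^4$. Every observation function is therefore a measurement $h(y_t,y_{t+1})$ of the response alone.

Fix a generic observation of the driver. By Theorem 2, PCE concludes that $y$ drives $x$ for a uniformly dense set of $h$. Replacing $h$ by $ch$ multiplies $B$ by $c^2$. Without normalization, Corollary 1(ii) then restores the correct direction for small $c$, so the answer also depends on the unit of measurement.

Our results are asymptotic. They do not cover fractal attractors or equal dimensions, and we do not compute $\Lambda_d$ for any fixed $d$.

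### AI use statement

This paper was written by an AI system. It contains no numerical experiments, and its proofs have not been machine-checked.

## Appendix A. Proofs

Constants $c,C>0$ may change from line to line and do not depend on $n$.

### A.1 Known results and two lemmas

Besides bottleneck stability, we use four known results.

**(K1)** If $\rho$ is small and $r_0$ is half the reach of $M$, every coarse point dies after $r_0$. The number of coarse points born before $r_0$ is bounded in terms of $M$ (Arnal et al., 2024, Theorem 2.3).

**(K2)** For an independent record with $m\ge2$, let $\mu_n$ give mass $1/n$ to $n^{1/m}u$ for each $u\in D_X^0$. Then $\mu_n$ converges vaguely on $\{\ell>0\}$ to the measure

$$
\phi\mapsto\iint\phi\big(f(x)^{-1/m}u\big)\,d\nu_m(u)\,f(x)\,dx.
$$

For each $p>0$, the integral $\int\ell^p\,d\mu_n$ converges to its finite limiting value (Goel et al., 2019, Remark 2.4; Arnal et al., 2024, Theorem 4.2). For Poisson samples in a cube, the same holds in expectation, with limit $\nu_m$ (Divol and Polonik, 2019, Theorem 4.4).

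**(K3)** Let $\beta^{s,t}$ count the points born by time $s$ that die after time $t$. Deleting sample points changes $\beta^{s,t}$ by at most the number of edges and triangles removed from the Čech complex of radius $t$ (Hiraoka et al., 2018, Lemma 2.11).

**(K4)** For a chaotic record, $\varphi$ has a Markov partition $\mathcal R$ such that the cells of $\bigvee_{|j|\le k}\varphi^{-j}\mathcal R$ have diameter at most $Ce^{-ck}$. The joint law of the symbols up to time $0$ and from time $k$ onward is within $Ce^{-ck}$ of the product law in total variation. In finitely many foliation boxes covering $M$, the conditional measures on local stable and unstable discs have bounded densities. These are the standard Gibbs and absolute continuity properties of a smooth invariant measure; see Bowen (1975).

An edge is a *Gabriel edge* if its closed diametral ball contains no other sample point. The first lemma is standard, and we include a proof that allows ties.

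**Lemma 1.** *Let $Z_t$ be the cycle space of the Gabriel edges of half-length at most $t$. The number of diagram points born at $t$ is at most $\dim Z_t-\dim Z_{t-}$. In particular, it is at most the number of Gabriel edges of half-length $t$.*

*Proof.* If $z$ is another sample point in the diametral ball of $xy$, then the triangle $xyz$ enters with $xy$, and its other edges are shorter. By induction on length, $Z_t$ maps onto the first homology at time $t$. Hence $Z_t/Z_{t-}$ maps onto the quotient of that homology by the older classes. ∎

**Lemma 2.** *Let $X_n$ be mixing with marginal law $\mu$, and let $k=\lceil\log^2n\rceil$ with $n$ large.*

*(i) There is a stationary sequence $(z_i)$ with marginal $\mu$ and $\|z_i-x_i\|\le n^{-10}$. Any family of its blocks in $\{1,\dots,n\}$, at distances at least $3k$, is independent up to total variation $n^{-9}$.*

*(ii) For $i\ne j$, $\mathbb P(\|x_i-x_j\|\le t)\le Ct^{m/2}$.*

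*(iii) Fix $\varepsilon>0$. With probability tending to one, every ball centered on $M$ with radius $t\in[n^{-1/m+\varepsilon},1]$ contains between $1$ and $Cnt^m$ of the points $z_1,\dots,z_n$.*

*Proof.* Parts (i) and (ii) are immediate for independent records. For a chaotic record, draw the $z_i$ independently given the orbit, each from $\mu$ conditioned on the cell of $\bigvee_{|j|\le k}\varphi^{-j}\mathcal R$ containing $x_i$. Then $z_i$ depends only on the symbols at times $i-k,\dots,i+k$ and on independent randomness. Applying (K4) once per block proves (i).

For (ii), use an adapted metric, in which every $\varphi^{-j}$ with $j\ge1$ contracts small unstable discs by a factor $\theta<1$. Suppose $y,y'$ lie on one such disc and are both moved at most $t$ by $\varphi^{-j}$. Then

$$
\operatorname{dist}(y,y')\le2t+\theta\operatorname{dist}(y,y').
$$

These points thus form a set of diameter $O(t)$ in each disc. By (K4), their measure is at most $Ct^{m_u}$, where $m_u$ is the unstable dimension. Reversing time gives $Ct^{m-m_u}$, and one of the two exponents is at least $m/2$.

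For (iii), each residue class of indices modulo $3k$ is an independent sample up to error $n^{-9}$. Its expected count in such a ball is of order $nt^m/k\ge n^{m\varepsilon}/k$. Apply Chernoff's inequality and a union bound over the classes, dyadic radii, and a net of polynomial size. ∎

### A.2 Proof of Proposition 1(i) and (ii)

*Proof of (i).* The bound on $\rho$ follows from Lemma 2(iii) or from Definition 3. The location of the coarse points follows from (K1).

Let $xy$ be a Gabriel edge. Write the projection of $y-x$ to $T_xM$ as $\lambda v$, with $\lambda\ge0$ and $\|v\|=1$. Choose a sample point $z$ within $\rho$ of $\exp_x(2\rho v)$. The normal component of $z-x$ is $O(\rho^2)$, and $z$ is outside the open diametral ball. Therefore

$$
\lambda\rho-C\rho^2\le\langle z-x,y-x\rangle\le\|z-x\|^2\le9\rho^2.
$$

The same holds at $y$, so $\|\nabla F(x,y)\|\le C\rho$.

On $\{\|x-y\|\ge r_0\}$, the function $F$ has finitely many critical points, all nondegenerate. Every Gabriel edge of half-length at least $r_0$ thus has both endpoints within $C\rho$ of a fixed finite set. At most $n^{o(1)}$ sample points lie there, by Markov's inequality for mixing records and by packing for evenly spread ones. Lemma 1 and (K1) give $\#D_X^1\le n^{o(1)}$.

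For a maximal $\rho$-separated subset of $M$, the same count is $O(1)$. By stability, $D_M$ has a bounded number of points of persistence above $4\rho$, for every small $\rho$. Hence $D_M$ is finite.

Finally, stability matches the points of $D_M$ to coarse points at distance $O(\rho)$. The other coarse points have persistence at most $2\rho$, so their total persistence is at most $2\rho n^{o(1)}\to0$.

*Proof of (ii).* If $m=1$, a short Gabriel edge joins neighbors on the curve. Hence $\dim Z_{2\rho}\le1$, and at most one point is born by time $2\rho$. That point is the coarse point matched to the loop of $M$. So $D_X^0$ is empty and $T_X\to T_M>0$.

For mixing records with $m\ge2$, the claim follows from (i) and (iii). It remains to treat evenly spread records with $m\ge2$. Let $s$ be the minimum distance, and put $K=n^\varepsilon$ with $\varepsilon$ small. For large $n$ we have $\rho\le Ks$. There are at most $CnK^m$ edges of length at most $4\rho$, so $T_X\le CnK^m\rho+O(1)$.

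For the lower bound, measure lengths in units of $s$. Call $xy$ *firm* if every other sample point $z$ satisfies

$$
\|x-z\|^2+\|z-y\|^2>\|x-y\|^2+\tfrac12.
$$

Any two distinct sample points $x,y$ are joined by at most $2\|x-y\|^2-1$ firm edges, none longer than $xy$. This follows by induction on length. If $xy$ is not firm, then some $z$ makes $xz$ and $zy$ shorter, and their two bounds sum to at most the bound for $xy$.

A firm edge of half-length $b\le2K$ has no other sample point within $\sqrt{b^2+1/4}\ge b+c/K$ of its midpoint. A ball of radius $t$ containing both endpoints lies within $t+\sqrt{t^2-b^2}$ of the midpoint. The edge therefore belongs to no triangle before time $b+cK^{-3}$.

Fix $x_0\in M$ and project orthogonally to a $2$-plane tangent to $M$ at $x_0$. Since $K^4s\to0$, the manifold is a nearly flat graph on this scale. Choose a closed chain of sample points, with steps at most $4K$, whose projections follow the circle of radius $K^4$ about $x_0$ to within $K$. Replace each step by a firm path, of length at most $128K^3$. The projected walk still winds once around $x_0$. Hence the ball of radius $3K^4$ about $x_0$ contains a cycle of firm edges of length at most $4K$.

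There are at least $c(K^4s)^{-m}$ disjoint such balls. For a time interval of length $cK^{-3}$, each cycle is present and its longest edge lies in no triangle. Disjoint cycles in this state are independent in homology. Integrating the first Betti number and restoring units gives

$$
T_X\ge c\,sK^{-3}(K^4s)^{-m}\ge n^{1-1/m-O(\varepsilon)}.
$$

Since $\varepsilon$ is arbitrary, (ii) follows. ∎

### A.3 Proof of Proposition 1(iii)

*Independent records.* The diametral ball of a short edge of half-length $b$ has probability at least $cb^m$. The expected sum of $1+(n^{1/m}b)^4$ over short Gabriel edges is therefore at most

$$
Cn^2\int_0^\infty(1+n^{4/m}b^4)\,e^{-cnb^m}b^{m-1}\,db\le Cn.
$$

With Lemma 1 and (K2), this gives $\int(1+|u|^4)\,d\mu_n=O(1)$. The regions $\{|u|>K\}$ and $\{|u|\le K,\ \ell<\varepsilon\}$ thus contribute $O(1/K)$ and $O(\varepsilon K^2)$ to $\int\ell\phi\,d\mu_n$. The same bounds pass to the limit measure. Vague convergence handles the remaining region, and homogeneity produces the factor $I_{j+1}(f)$.

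*Chaotic records.* We compare the orbit with an independent record of the same density. The comparison combines classical blocking with the near-additivity of persistent Betti numbers, which is also the tool of Hiraoka et al. and of Krebs. Set

$$
\eta=\frac1{20m},\qquad\varepsilon=\frac{\eta}{2m+4},\qquad r=n^{-1/m+\varepsilon},\qquad\lambda=rn^\eta,\qquad w=\lceil n^\eta\rceil.
$$

Let $\chi$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For a finite set $P$, define

$$
\psi(s,t)=(t-s)\,\phi(s,t-s)\,\chi(t),\qquad L(P)=\sum_{u\in D_P}\psi\Big(\frac{b_u}r,\frac{b_u+\ell_u}r\Big).
$$

By (i), the sum in (iii) equals $r^{j+1}L(X_n)$ with probability tending to one. Since $\psi(t,t)=0$, two applications of the fundamental theorem of calculus give

$$
L=\int_0^1\partial_2\psi(t,t)\,\beta^{rt,rt}\,dt-\iint_{0\le s\le t\le1}\partial_1\partial_2\psi(s,t)\,\beta^{rs,rt}\,ds\,dt.
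$$

So $L$ is additive over sets more than $2r$ apart. By (K3), deleting points changes $L$ by at most $C$ times the number of deleted edges and triangles of radius at most $r$. We apply the following steps to both records.

*Step 1: localization.* Replace $x_i$ by $z_i$ from Lemma 2. Each diagram has at most $n^2$ points, so stability shows that $L$ changes by $o(1)$.

Split the indices into blocks of length $w$ separated by gaps of length $3k$, and delete all leftover indices. Take a cubical grid of side $\lambda$ in $\mathbb R^E$. By averaging over shifts, we may assume that the $2r$-neighborhood of its walls has probability at most $Cr/\lambda$. Delete the points in that neighborhood too.

In total, $O(kn^{1-\eta})$ points are deleted. By Lemma 2(iii), each lies in at most $C(nr^m)^2$ edges and triangles of radius at most $r$. Let $P_Q$ be the remaining points in a trimmed cube $Q$. Then

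$$
L(X_n)=\sum_QL(P_Q)+O(kn^{1-4\varepsilon}).\tag{1}
$$

We have $|L(P)|\le C(\#P)^2$. With probability tending to one, no term changes when truncated to $[-K,K]$, where $K=C(n\lambda^m)^2\le Cn^{4m\eta}$. Let $\Sigma$ be the sum of the truncated terms. By Lemma 2(i), we may take the blocks to be independent.

*Step 2: concentration.* Replacing one block changes at most $2w$ terms of $\Sigma$. The Efron–Stein inequality gives $\operatorname{Var}\Sigma\le CnwK^2$, so $\Sigma=\mathbb E\Sigma+O(n^{4/5})$.

*Step 3: comparison of means.* Fix a block and a trimmed cube $Q$. For both records, the points of the block in $Q$ have intensity measure $w\mu|_Q$. Let $\mathcal N,\mathcal N'$ be their numbers. On one-point configurations, the first law differs from $w\mu|_Q$ by a measure of mass

$$
\mathbb E[\mathcal N;\mathcal N\ge2]\le\mathbb E[\mathcal N(\mathcal N-1)],
$$

and the same quantity bounds $\mathbb P(\mathcal N\ge2)$. The two laws are therefore within total variation $2\mathbb E[\mathcal N(\mathcal N-1)]+2\mathbb E[\mathcal N'(\mathcal N'-1)]$.

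By Lemma 2(ii), these bounds sum over blocks and cubes to at most $Cnw\lambda^{m/2}$. Since the blocks are independent, the two values of $\mathbb E\Sigma$ differ by at most

$$
CKnw\lambda^{m/2}\le Cn^{1/2+(5m+1)\eta}\le Cn^{4/5}.
$$

With (1), both records satisfy $L(X_n)=c_n+O(kn^{1-4\varepsilon})$ for the same numbers $c_n$. After multiplication by $n^{(j+1)/m-1}r^{j+1}$, the error is $O(kn^{(j-3)\varepsilon})=o(1)$. The chaotic record thus has the same limit as the independent one. ∎

### A.4 Proof of Theorem 1

Let $G=\sum_{D_Y}g(\ell_v)-\sum_{D_X}g(\ell_v)$. By Proposition 1, $T_X/T_Y\to0$ and $G/T_Y\to1$. Let $q$ be the signed measure with masses $g(\ell_v)/G$ on $D_Y$ and $-g(\ell_v)/G$ on $D_X$. It has total mass one, and

$$
\int|v|\,d|q|(v)\le C(\rho_X+\rho_Y)+O(1/T_Y)\le n^{-1/d+o(1)}.
$$

Put $\gamma=\delta/G=\int\kappa(\cdot,v)\,dq(v)$ and $W=\gamma^2$. The Gaussian has bounded derivatives, so $\gamma\to e^{-|u|^2/2}$ and $W\to e^{-|u|^2}$ uniformly, together with two derivatives. Moreover,

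$$
S_n=\log\frac{\mathbb E_{p_Y}W}{\mathbb E_{p_X}W}.
$$

*Proof of (i).* The measure $p_Y$ concentrates at the origin, so $\mathbb E_{p_Y}W\to1$. There are no fine points in $D_X$, so Proposition 1(i) gives $\mathbb E_{p_X}W\to1-A(M)/T_M$.

*Proof of (ii).* Now $d\ge3$, and both expectations tend to one. Hence

$$
S_n=(1+o(1))\big(\mathbb E_{p_Y}W-\mathbb E_{p_X}W\big).\tag{2}
$$

Let $\zeta=\nabla\gamma(0)=\int ve^{-|v|^2/2}\,dq(v)$, so that $|\zeta|\le n^{-1/d+o(1)}$. Uniformly over the fine points of both diagrams, Taylor's formula gives

$$
W(u)-W(0)=2\gamma(0)\langle\zeta,u\rangle-(1+o(1))|u|^2.\tag{3}
$$

The fine points of $D_X$ contribute $O(|\zeta|\rho_X+\rho_X^2)=o(n^{-2/d})$ to $\mathbb E_{p_X}W-W(0)$. Applying Proposition 1(i) to the coarse points, we obtain

$$
\mathbb E_{p_X}W-W(0)=-\frac{A(M)+o(1)}{T_X}+o(n^{-2/d}).
$$

The coarse points of $D_Y$ contribute $O(1/T_Y)=o(1/T_X)$. Thus

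$$
\mathbb E_{p_Y}W-W(0)=V+o(1/T_X),\qquad V=\sum_{u\in D_Y^0}p_Y(u)\big(W(u)-W(0)\big).
$$

By (3), $|V|\le n^{-2/d+o(1)}$. Substitution in (2) proves the expansion, with $V_n=(1+o(1))V+o(n^{-2/d})$.

If $Y_n$ is mixing, Proposition 1(iii) gives

$$
n^{1/d}\sum_{D_Y^0}p_Y(u)\,u\to\frac{I_2}{I_1}\mathbb EU_d,\qquad n^{2/d}\sum_{D_Y^0}p_Y(u)|u|^2\to\frac{I_3}{I_1}\mathbb E|U_d|^2.
$$

The points outside $D_Y^0$ contribute $O(\rho_X+1/T_Y)=o(n^{-1/d})$ to $\zeta$, because $d\ge3$. On $D_Y^0$, the weights $e^{-|v|^2/2}g(\ell_v)/G$ equal $(1+o(1))p_Y(v)$ uniformly. Hence $n^{1/d}\zeta\to(I_2/I_1)\mathbb EU_d$ as well. Inserting these three limits in (3) gives $n^{2/d}V\to B(f_Y)$.

*Proof of (iii).* The unexplained masses are the two expectations of $\Psi_n(\gamma)$, where $\Psi_n(t)=1-e^{-G^2t^2/2\tau^2}$. These functions converge smoothly to $\Psi(t)=1-e^{-ct^2}$ for some $c>0$. Repeat the argument with $W=\Psi_n(\gamma)$. The coefficients in (3) are multiplied by $\Psi'(1)/2+o(1)$, and $A(M)$ becomes

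$$
\sum_{u\in D_M}\ell_u\big(\Psi(1)-\Psi(e^{-|u|^2/2})\big).
$$

This is positive exactly when $A(M)$ is. For $a=1$, the limit is this number divided by $T_M$. ∎

### A.5 Proof of Proposition 2

Jensen's inequality gives $\Lambda_d\le2$. Since $\Lambda_d$ is invariant under dilation, we may compute it from a Poisson process in which a ball of radius $t$ contains $t^d$ points on average. All counts below are expectations per sample point, and they pass to $\nu_d$ by (K2).

There are at least $2^d/(4d)$ edges with half-length in $[1-d^{-2},1]$. A ball of radius at most $1+d^{-2}$ containing such an edge lies within $1+3/d$ of its midpoint. With probability at least $e^{-e^3}$, that region contains no other point, and the edge lies in no triangle up to time $1+d^{-2}$. The first Betti number is at least the number of edges in no triangle minus the number of vertices. Integrating over $[1,1+d^{-2}]$ gives, for large $d$,

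$$
\int\ell\,d\nu_d\ge c\,2^d/d^3.\tag{4}
$$

Births occur at edges. Deaths occur at triangles whose smallest circumscribed ball is empty (Bauer and Edelsbrunner, 2017). Counting these gives

$$
\nu_d(b<t)\le(2t)^d,\qquad\nu_d(t<b+\ell<3t)\le(6t)^{2d}e^{-t^d}.
$$

Fix $\varepsilon\in(0,1)$. Summing the second bound over $t=2^i(1+\varepsilon)$, $i\ge0$, shows that the integral of $\ell(1+|u|^2)$ over $\{b+\ell>1+\varepsilon\}$ tends to zero. By the first bound, its integral over $\{b<1-\varepsilon,\ b+\ell\le1+\varepsilon\}$ is at most $C2^d(1-\varepsilon)^d$. Both are negligible compared with (4). Hence $U_d\to(1,0)$ in $L^2$ in these units, and $\Lambda_d\to2$. ∎

### A.6 Proof of Theorem 2

**Lemma 3.** *Among smooth $h$ for which $\Phi_h$ is an embedding, those with nondegenerate image are $C^2$-open and $C^\infty$-dense.*

*Proof.* Off-diagonal critical points stay away from the diagonal under small perturbations, so openness follows from compactness.

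For density, put $c_j=h(\varphi^jx)-h(\varphi^jy)$ for $0\le j<E$. These numbers do not all vanish when $x\ne y$, and

$$
\partial_xF=\sum_jc_j\,d(h\circ\varphi^j)_x,\qquad\partial_yF=-\sum_jc_j\,d(h\circ\varphi^j)_y.
$$

Let $P$ be the finite set of points of period at most $2E$. We claim that $h\mapsto(\partial_xF,\partial_yF)$ is a submersion whenever $x\neq y$ and, say, $y\notin P$.

Suppose first that the segments $(\varphi^jx)_{j<E}$ and $(\varphi^jy)_{j<E}$ are disjoint. Varying $dh$ at a point $\varphi^jy$ with $c_j\ne0$ moves $\partial_yF$ arbitrarily and fixes $\partial_xF$. Varying the values $h(\varphi^jy)$ moves $\partial_xF$ arbitrarily, since $\Phi_h$ is an immersion.

Otherwise, after exchanging $x$ and $y$ if necessary, $y=\varphi^kx$ with $0<k<E$. Let $j_0$ and $j_1$ be the first and last indices with $c_j\ne0$. Varying $dh$ at $\varphi^{j_0}x$ moves only $\partial_xF$, and varying it at $\varphi^{j_1}y$ moves only $\partial_yF$. Both motions are arbitrary, which proves the claim. By parametric transversality, a residual set of $h$ has only nondegenerate off-diagonal critical points outside $P\times P$.

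For distinct $x,y\in P$, the covector $\partial_xF$ is a polynomial in the values and differentials of $h$ on $P$. Take $h(x)=1$, and let $h$ and $dh$ vanish on the rest of $P$. If $x$ has period $p$, then

$$
\partial_xF=dh_x\sum_{0\le i<E/p}(D\varphi^p_x)^i.
$$

The matrix is invertible by hyperbolicity, so the polynomial is not zero. For generic $h$, none of these finitely many pairs is critical. ∎

We now prove the theorem. Let $J_h$ be the $d$-dimensional Jacobian of $\Phi_h$ relative to $\mu$. If $\Phi_h$ is an embedding, the image density at $\Phi_h(y)$ is $1/J_h(y)$, so

$$
I_j=\int_\Omega J_h^{j/d}\,d\mu.
$$

This formula defines $I_j$ for every smooth $h$, continuously in the $C^1$ topology.

Choose $h_1$ within $\varepsilon/2$ of $h_0$ such that $\Phi_{h_1}$ is an embedding, and choose a nonperiodic point $y_*$. Among the functions $h_1\circ\varphi^j$ with $1\le j<E$, some $d-1$ have independent differentials at $y_*$. Subtract their values at $y_*$, call the results $z_2,\dots,z_d$, and complete them to coordinates $z=(z_1,\dots,z_d)$ centered at $y_*$. Take a bump function $\chi$ equal to one near the origin, and set

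$$
\tilde h_r=h_1+r\,\chi(z/r)\sin(Kz_1/r),\qquad K=r^{-2d^2/5}.
$$

Then $\tilde h_r\to h_1$ uniformly as $r\to0$.

Let $O_r$ be the support of $\chi(z/r)$. For small $r$, the sets $\varphi^{-j}O_r$ with $0\le j<E$ are disjoint and have total measure $O(r^d)$. Outside them, the Jacobian is unchanged. On each of them only one row of the derivative changes, so the Jacobian is at most $CK$. On $O_r$, the functions $z_2,\dots,z_d$ remain coordinates of the delay map up to constants. The Jacobian there is thus at least $c|\partial_{z_1}\tilde h_r|$, which exceeds $cK$ on a set of measure at least $cr^d$. Since

$$
r^dK^{2/d}=r^{d/5}\to0,\qquad r^dK^{3/d}=r^{-d/5}\to\infty,
$$

the integrals $I_1$ and $I_2$ tend to their positive values at $h_1$, while $I_3\to\infty$. Therefore $B\to-\infty$.

Fix $r$ so small that $\sup|\tilde h_r-h_0|<\varepsilon$ and $B<-A(M)/(t_aI_1(f_X))$. Both inequalities hold on a $C^1$-neighborhood of $\tilde h_r$. By Takens' theorem and Lemma 3, this neighborhood contains a nonempty $C^2$-open set of functions satisfying (ii). For each of them, $Y_n$ is a chaotic record, and parts (ii) and (iii) of Corollary 1 give a negative limit for $n^{2/d}S_n$. ∎

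### A.7 Proof of Theorem 3

Put $\theta=1/a-1/d\in(0,1)$. The similarity is now $e^{-|u-v|^2/2s_n^2}$. By Proposition 1(ii),

$$
s_n=n^{-1/d-\theta/4+o(1)},\qquad\alpha_u(D_X)\le T_X=T_Yn^{-\theta+o(1)}.\tag{5}
$$

We first bound $\mathbb E_{p_Y}[\delta^2]$ from below. The fine points of $D_Y$ carry mass $1-o(1)$ and lie in at most $n^{\theta/2+o(1)}$ grid squares $Q$ of side $s_n$. Within one square, the similarity is at least $c$. By the Cauchy–Schwarz inequality,

$$
\mathbb E_{p_Y}\alpha_u(D_Y)\ge c\,T_Y\sum_Qp_Y(Q)^2\ge T_Yn^{-\theta/2+o(1)}.
$$

With (5) and Jensen's inequality, this gives

$$
\mathbb E_{p_Y}[\delta^2]\ge T_Y^2\,n^{-\theta+o(1)}.\tag{6}
$$

We next bound $\delta$ on $D_X$. A coarse point $u\in D_X$ is at distance at least $c$ from $D_Y^0$. Hence $\alpha_u(D_Y)\le O(1)+T_Ye^{-c/s_n^2}=O(1)$.

For a fine point $u\in D_X$, put $t=n^{-1/d-\theta/4+\varepsilon}$ with $0<\varepsilon<\theta/4$. Then $|u|\le t/2$, and the points $v\in D_Y$ with $|v|>t$ contribute $o(1)$ to $\alpha_u(D_Y)$. Every other $v$ has birth and persistence at most $Ct$. By Lemma 1, the number of these points is at most the number of pairs in $Y_n$ at distance at most $Ct$.

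An evenly spread record has no such pairs for large $n$. For a mixing record, parts (i) and (ii) of Lemma 2 bound their expected number by

$$
Cn^2t^d+Cnk\,t^{d/2}+o(1)\le Cn^{1-\theta/2+d\varepsilon},
$$

where we used $d\ge2$ and $\theta<1$. Multiplying by $Ct$ and letting $\varepsilon$ decrease gives $\alpha_u(D_Y)\le T_Yn^{-3\theta/4+o(1)}$, uniformly over $u\in D_X$. With (5), we obtain

$$
\mathbb E_{p_X}[\delta^2]\le T_Y^2\,n^{-3\theta/2+o(1)}.
$$

Comparing this with (6) yields $S_n\ge(\theta/2-o(1))\log n$. ∎
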